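# The price of an unknown noise covariance in data-driven hyperparameter selection, with application to Total-Variation based texture segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein's risk estimate requires the noise covariance, which in practice must be learned from the very image being processed. We determine what this costs. The signal is arbitrary, and the estimators form a finite Lipschitz family. The noise is Gaussian, with a covariance that has eigenvalues between two known positive constants and lies in a given class. The cost is governed by a modulus comparing the Frobenius and nuclear norms on that class. For convex classes, our upper and lower bounds match up to constants, an additive entropy term and, for nonlinear estimators, a term that does not involve the modulus.

For stationary images of size $P$ with correlations decaying like $|k|^{-\alpha}$, a dichotomy follows. If $\alpha>2$, the oracle prediction error is attained with leading constant one whenever it is $o(P)$ and dominates the additive terms. If $\alpha\le2$, this is impossible, already for two linear filters. For convex penalties and $\alpha>2$, a bounded number of alternations between SURE minimization and a corrected residual covariance suffices. This covers joint Total-Variation texture segmentation under its stationary Gaussian model.

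## 1 Introduction

Many estimation tasks in imaging start from an observation
$$y=\Phi\bar x+\zeta\in\mathbb R^P,\qquad \zeta\sim\mathcal N(0,S),\tag{1}$$
with $\Phi$ injective, and from a family of estimators $\widehat x(y;\Lambda)$ indexed by hyperparameters. The leading example is Penalized Least Squares,
$$\widehat x(y;\Lambda)=\operatorname*{argmin}_x\ \|y-\Phi x\|^2+\mathcal J_\Lambda(x),\tag{2}$$
with $\mathcal J_\Lambda$ proper, closed and convex. Given an orthogonal projector $\Pi$ onto the variables of interest, one wants to select $\Lambda$ so that the loss $\|\Pi\widehat x(y;\Lambda)-\Pi\bar x\|^2$ is close to its minimum, the *oracle* loss.

**Risk estimation.** When $S$ is known, Stein's Unbiased Risk Estimate (SURE) [20] provides a criterion, which can be evaluated by Finite Difference Monte Carlo [17, 11]. Oracle inequalities are classical for linear estimators [14, 9, 3]. Bellec and Zhang [4] obtained such inequalities for finitely many Lipschitz estimators in white noise. Barnhard [2] treats SURE-based averaging with known covariance, and computes the bias caused by a wrong one.

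Pascal, Vaiter, Pustelnik and Abry [16] developed SURE tuning for correlated noise and applied it to texture segmentation. In their experiments, discarding the correlations ruins the selection. Their theorems take $S$ as given, whereas their parameter-free procedure substitutes the sample covariance of the single observed image, which contains the signal. The question left open is whether, and when, one observation can reveal both the covariance and the oracle hyperparameters.

**Unknown covariance.** For linear estimators, an unknown white noise level is handled by Generalized Cross Validation [14] or by minimal penalties [6, 1]. The latter extend to an unknown covariance between tasks [19]. With spatially correlated errors, standard selectors break down [15], and remedies exist for kernel regression of smooth functions [10]. Closest in purpose is UNSURE, by Tachella, Davies and Jacques [21], which maximizes SURE over a finite-dimensional family of covariances and is analyzed through the expected criterion. We know of no single-observation oracle inequality for general nonlinear estimators with a nonparametric unknown covariance, nor of a characterization of the covariance classes that allow one.

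**Contributions and outline.** Throughout, the noise is Gaussian with a well-conditioned covariance in a class $\mathfrak S$, and the family of estimators is finite and Lipschitz. Let $E^*$ be the smallest squared prediction error in the family. Two facts drive the results.

- A covariance error affects the selection through its *Frobenius* norm (Section 2).
- The covariance can be recovered within a multiple of $E^*$ in *nuclear* norm, up to a statistical error, without knowing which estimator is good. It suffices to take an almost largest covariance under which no weighted SURE is significantly negative (Theorem 1).

Section 3 shows that the resulting modulus between the two norms is also a lower bound for every procedure (Theorem 2 and Corollary 1). Section 4 computes the modulus for stationary noise and locates the transition at the summability of the correlations (Theorem 3). It then gives an explicit alternating scheme for (2) (Theorem 4) and applies it to texture segmentation. Finally, it shows that underestimating $S$ by any fixed factor makes SURE-tuned Total Variation inconsistent. Most proofs are postponed to the appendices.

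## 2 SURE with an inexact covariance

**Notations.** For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the operator, Frobenius and nuclear norms. The almost everywhere defined Jacobian of a Lipschitz map $u$ is $\partial u$. Maps are evaluated at $y$ unless stated otherwise. Set $A=\Pi(\Phi^*\Phi)^{-1}\Phi^*$.

Constants $c,C>0$ may change from line to line. They depend only on $\|A\|$, on the parameters $\kappa,L_1$ below and, in Section 4, on the fixed parameters introduced there. "Bounded" means bounded by such a constant, and $P$ is assumed larger than such a constant.

An inequality holds *$H$-surely* if, for every $a>0$, it holds with probability at least $1-e^{-aH}$ once its constants are large enough in terms of $a$. Thus $e^{CH}$ such inequalities with uniform constants hold simultaneously $H$-surely.

### 2.1 Observation model

**Assumption 1 (Gaussianity).** Model (1) holds with $I\preceq S\preceq\kappa I$ for a known $\kappa\ge2$.

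The lower bound $I$ only fixes the unit of measurement. Nothing is assumed about $\bar x$.

**Assumption 2 (Lipschitzianity).** The hyperparameters range over a finite set $\mathbb L$, and each $f_\Lambda=\Phi\widehat x(\cdot;\Lambda)$ is $L_1$-Lipschitz. A number $s$ is fixed with $\max(\log P,\log|\mathbb L|)\le s\le P$.

Write $e_\Lambda=f_\Lambda-\Phi\bar x$, $r_\Lambda=y-f_\Lambda$, and
$$\mathcal R(\Lambda)=\|Ae_\Lambda\|^2=\|\Pi\widehat x(y;\Lambda)-\Pi\bar x\|^2,\qquad \mathcal R^*=\min_{\mathbb L}\mathcal R,\qquad E^*=\min_{\mathbb L}\|e_\Lambda\|^2 .$$
The fluctuations of SURE with *known* covariance enter through
$$\gamma=\begin{cases}s&\text{in the affine case: every } f_\Lambda\text{ is affine},\\ P^{1/3}s^{2/3}&\text{in the convex case: every }\widehat x(\cdot;\Lambda)\text{ has the form (2)},\\ \sqrt{Ps}&\text{in the general case.}\end{cases}$$
In the convex case $f_\Lambda$ is a proximal operator. Hence $\partial f_\Lambda$ is symmetric and $0\preceq\partial f_\Lambda\preceq I$ almost everywhere.

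### 2.2 Weighted SURE

For symmetric matrices $T$ and $S'$, let
$$\widehat R_T(\Lambda|S')=\langle r_\Lambda,Tr_\Lambda\rangle+2\operatorname{Tr}(S'T\,\partial f_\Lambda)-\operatorname{Tr}(S'T).\tag{3}$$
The criterion of [16] is $\widehat R=\widehat R_{A^*A}$. Its error is denoted $\Delta(\Lambda|S')=\widehat R(\Lambda|S')-\mathcal R(\Lambda)$.

**Proposition 1.** Under Assumptions 1 and 2, let $\log P\le H\le P$, and let $T,S',G$ be deterministic matrices of bounded operator norm.

(i) If $T,S'$ are symmetric and $\|S'-S\|_F^2\le H$, then $H$-surely
$$|\widehat R_T(\Lambda|S')-\langle e_\Lambda,Te_\Lambda\rangle|\le C\sqrt H\,\big(\|Te_\Lambda\|+\|T\|_F+\sqrt H\big).$$

(ii) If $u$ has a bounded Lipschitz constant, then $H$-surely
$$|\operatorname{Tr}(G\,\partial u)|\le C\big(\|G\|_F+\sqrt H\big)\big(\|u\|+\sqrt H\big).$$

(iii) $s$-surely, $|\Delta(\Lambda|S)-\Delta(\Lambda'|S)|\le C\sqrt\gamma\,(D+\sqrt\gamma)$. Here $D=\|A(e_\Lambda-e_{\Lambda'})\|$ in the affine and general cases, and $D=\|Ae_\Lambda\|+\|Ae_{\Lambda'}\|$ in the convex case.

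(iv) In the convex case, $s$-surely $\operatorname{Tr}((\kappa I-S)\partial f_\Lambda)\ge-C\sqrt{Ps}$.

Item (ii) is the key estimate: it bounds a trace of the Jacobian by the size of the map itself. The trace in (iv) is in fact nonnegative, and the weaker form is the one that survives Monte Carlo evaluation.

### 2.3 Finite Difference Monte Carlo evaluation

**Proposition 2.** Let $\varepsilon\sim\mathcal N(0,I)$ be independent of $y$, and let $0<\nu\le1/P$. Proposition 1 remains true when every trace $\operatorname{Tr}(G\,\partial u)$, including the one in (3), is replaced by
$$\nu^{-1}\big\langle G\big(u(y+\nu\varepsilon)-u(y)\big),\varepsilon\big\rangle.\tag{4}$$

*Proof.* Propositions 1 and 2 are proved in Appendix A. ∎

The upper bounds below use only Proposition 1 and the linearity of these traces. They therefore hold equally with (4), using a single probe $\varepsilon$ throughout.

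### 2.4 Effect of a covariance error

Let $\widehat\Lambda(S')$ be any minimizer of $\widehat R(\cdot|S')$ over $\mathbb L$. We also use $Q$-aggregation [8, 3]. For a probability vector $w$ on $\mathbb L$, put $x_\Lambda=Af_\Lambda$ and $x_w=\sum w_\Lambda x_\Lambda$. Then $\widetilde x(S')=x_{\widehat w}$, where $\widehat w$ minimizes
$$Q(w)=\sum_\Lambda w_\Lambda\widehat R(\Lambda|S')-\tfrac12\sum_\Lambda w_\Lambda\|x_\Lambda-x_w\|^2 .$$

**Proposition 3.** Under Assumptions 1 and 2, let $s\le H\le P$, and let $\mathcal N$ be a set of at most $e^{CH}$ symmetric matrices of bounded norm. Then $s$-surely, for all $S'\in\mathcal N$ and with $\beta^2=\|S'-S\|_F^2+H+\gamma$,
$$\sqrt{\mathcal R(\widehat\Lambda(S'))}\le\sqrt{\mathcal R^*}+C\beta .\tag{5}$$
In the affine and general cases, moreover,
$$\|\widetilde x(S')-\Pi\bar x\|^2\le\mathcal R^*+C\beta^2.\tag{6}$$

*Proof.* Let $u=A(f_\Lambda-f_{\Lambda'})$. Changing $S$ into $S'$ adds $2\operatorname{Tr}((S'-S)A^*\partial u)$ to $\Delta(\Lambda|S)-\Delta(\Lambda'|S)$. By (ii), (iii) and a union bound,
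$$|\Delta(\Lambda|S')-\Delta(\Lambda'|S')|\le C\beta(D+\beta)\quad\text{for all }\Lambda,\Lambda',S'.\tag{7}$$
With $a^2=\mathcal R(\widehat\Lambda)$ and $b^2=\mathcal R^*$, minimality gives $a^2-b^2\le C\beta(a+b+\beta)$. This implies (5).

Now let $\Lambda^*$ minimize $\mathcal R$. Since $Q(w)-\frac12\|x_w\|^2$ is linear in $w$,
$$Q(\widehat w)\le\widehat R(\Lambda^*|S')-\tfrac12\|x_{\widehat w}-x_{\Lambda^*}\|^2 .$$
Apply the identity $\sum w_\Lambda\|x_\Lambda-z\|^2=\|x_w-z\|^2+\sum w_\Lambda\|x_\Lambda-x_w\|^2$ with $z=\Pi\bar x$ and with $z=x_{\Lambda^*}$. It yields
$$\|x_{\widehat w}-\Pi\bar x\|^2\le\mathcal R^*+\sum_\Lambda\widehat w_\Lambda\Big[\Delta(\Lambda^*|S')-\Delta(\Lambda|S')-\tfrac12\|x_\Lambda-x_{\Lambda^*}\|^2\Big].$$
By (7), each bracket is at most $C\beta^2$. ∎

Only the boundedness of $\|A\|$ is used. In particular (iii) and (5) hold with $A$ replaced by $I$, that is, for the prediction error and the criterion $\widehat R_I$.

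## 3 Data-driven selection without the covariance

### 3.1 Modulus of a covariance class

Let $S$ be known only to lie in a class $\mathfrak S$ of matrices satisfying Assumption 1. The class need not consist of stationary covariances.

**Definition 1.** In the spirit of the moduli of Donoho and Liu [12], set
$$\omega(E,H)=\sup\big\{\|S_1-S_0\|_F^2:\ S_0,S_1\in\mathfrak S,\ \ S_1-S_0=B_1+B_2,\ \ \|B_1\|_*\le E,\ \ \|B_2\|_F^2\le H\big\}.$$

Here $B_1$ is the part of the difference that a signal of energy $E$ can imitate, and $B_2$ is the part hidden by sampling error.

**Assumption 3 (Entropy).** For some $H\in[s,P]$, a set $\mathcal N\subset\mathfrak S$ with $|\mathcal N|\le e^H$ approximates every member of $\mathfrak S$ within Frobenius distance $\sqrt H$.

### 3.2 The largest plausible covariance

If $T\succeq0$, then $\widehat R_T(\Lambda|S)$ estimates a nonnegative quantity, whatever the signal. A clearly negative value therefore refutes a candidate covariance. This is related to the minimal penalty principle [6, 1]. The use of pairwise tests on a net follows Birgé [5].

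Let $K$ be a large constant, depending only on $\kappa$ and $L_1$. For symmetric $B$, define
$$d(B)=\max_{0\preceq T\preceq I}\big\{\operatorname{Tr}(BT)-4K\sqrt H\|T\|_F\big\}.$$
Fix a maximizer $T_B$ that is diagonal in an eigenbasis of $B$ and vanishes on the eigenvectors with nonpositive eigenvalue. One exists, because erasing the other entries of $T$ preserves the constraints and does not decrease the objective.

**Algorithm 1.**

1. Call $S'\in\mathcal N$ *plausible* if $\widehat R_T(\Lambda|S')\ge-K(\sqrt H\|T\|_F+H)$ for every $\Lambda\in\mathbb L$ and every $T=T_{S_1-S_0}$ with $S_0,S_1\in\mathcal N$.
2. Choose a plausible $\widehat S$ minimizing $\max_{S'\text{ plausible}}d(S'-\widehat S)$. If there is none, choose any element of $\mathcal N$.
3. Output $\widehat\Lambda(\widehat S)$ and $\widetilde x(\widehat S)$.

**Theorem 1.** Under Assumptions 1–3, for every $\bar x$ and every $S\in\mathfrak S$, the following holds with probability at least $1-e^{-s}$. One has $\widehat S-S=B_1+B_2$ with
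$$\|B_1\|_*\le C(E^*+H),\qquad\|B_2\|_F^2\le CH .$$
Consequently (5), and in the affine and general cases (6), hold for $S'=\widehat S$ with
$$\beta^2=\omega\big(C(E^*+H),\,CH\big)+H+\gamma .$$

*Proof.* See Appendix B. ∎

### 3.3 Lower bound

**Theorem 2.** Let $\Phi=\Pi=I$, $E>0$ and $H\ge0$. Let $S_0,S_1$ satisfy Assumption 1, with $S_1-S_0=B_1+B_2$, $\|B_1\|_*\le E$ and $\|B_2\|_F^2\le H$. There is a family of two $\kappa$-Lipschitz linear estimators with the following property. For every estimator $\check x$, possibly randomized, there exist $\bar x$ and $S\in\{S_0,S_1\}$ such that, with probability at least $ce^{-CH}$,
$$E^*\le4E\qquad\text{and}\qquad\|\check x-\bar x\|^2\ge E^*+c\big(\|S_1-S_0\|_F^2-2H\big).$$

*Proof.* See Appendix C. ∎

To compare the two theorems, let $\Phi=\Pi=I$. Define the *price* $\mathfrak p_{\rm Lip}(E,H)$ as the infimum of the numbers $\rho\ge0$ for which every family of at most $e^H$ $\kappa$-Lipschitz estimators admits an estimator $\check x$ with
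$$\sup_{\bar x,\ S\in\mathfrak S}\ \mathbb P\big(E^*\le E,\ \ \|\check x-\bar x\|^2>E^*+\rho\big)\le e^{-H}.$$
Define $\mathfrak p_{\rm aff}$ in the same way with affine families.

**Corollary 1.** Let $\mathfrak S$ be convex and satisfy Assumption 3 with $s=H$, and let $E\ge H$. Then
$$c\,\omega(E,H)-CH\ \le\ \mathfrak p_{\rm aff}(E,H)\ \le\ C\big(\omega(E,H)+H\big),$$
$$\mathfrak p_{\rm aff}(E,H)\ \le\ \mathfrak p_{\rm Lip}(E,H)\ \le\ C\big(\omega(E,H)+\sqrt{PH}\big).$$

*Proof.* Replacing $S_1$ by $S_0+(S_1-S_0)/t$ shows that $\omega(tE,t^2H)\le t^2\omega(E,H)$ for $t\ge1$. The upper bounds then follow from Theorem 1 and (6).

For the lower bound, apply Theorem 2 to a nearly extremal pair for $\omega(E/4,c_0H)$. Since $H\ge\log P$ is large, a small constant $c_0$ makes $ce^{-Cc_0H}>e^{-H}$. By the scaling inequality, $\omega(E/4,c_0H)\ge c\,\omega(E,H)$. ∎

**Remark 1.** Low complexity of $\mathfrak S$ is not enough for oracle tuning. Suppose the noise is independent, with variance $2$ on a mask and $1$ elsewhere, and two candidate masks differ in $E$ pixels. Then $\|S_1-S_0\|_F^2=\|S_1-S_0\|_*=E$. By Theorem 2, a constant factor is lost for some family, although there are only two candidates.

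## 4 Stationary noise and texture segmentation

### 4.1 Short-range versus long-range correlations

The observation now has $J$ channels on an $M\times M$ grid, so that $P=JM^2$. For a lag $k\in\mathbb Z^2$, write $|k|=\max(|k_1|,|k_2|)$. Let $\mathfrak S_\alpha$ be the set of covariances satisfying Assumption 1 whose entries have the form
$$S_{j,n}^{j',n'}=\Gamma_{jj'}(n-n'),\qquad|\Gamma_{jj'}(k)|\le\kappa(1+|k|)^{-\alpha}.\tag{8}$$
The envelope is summable exactly when $\alpha>2$.

**Theorem 3.** (a) Let $\alpha>2$ and $S\in\mathfrak S_\alpha$, and let Assumption 2 hold with $s\le\sqrt P$. Then Assumption 3 holds with $H=CP^{1/\alpha}s$, and the oracle inequalities of Theorem 1 hold with
$$\beta^2=E^*\Big(\frac{E^*}P\Big)^{1-2/\alpha}+P^{1/\alpha}s+\gamma.\tag{9}$$

(b) Let $\alpha>0$, $\Phi=\Pi=I$ and $J\le E\le P$. There is a family consisting of the zero estimator and one Wiener filter with the following property. For every estimator $\check x$, some $\bar x$ and $S\in\mathfrak S_\alpha$ satisfy, with probability at least $c$,
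$$E^*\le4E\qquad\text{and}\qquad\|\check x-\bar x\|^2\ge E^*+cE\Big(\frac EP\Big)^{(1-2/\alpha)_+}.$$

*Proof.* See Appendix D. ∎

Suppose that $\mathcal R^*$ and $E^*$ have the same order, as they do in denoising. For $\alpha>2$, part (a) gives $\mathcal R(\widehat\Lambda)/\mathcal R^*\to1$ as soon as
$$P^{1/\alpha}s+\gamma\ \ll\ E^*\ \ll\ P .$$
Part (b) shows that the first term of (9) cannot be improved in (6). It also shows that an excess of order $E$ is unavoidable in the worst case when $\alpha\le2$, or when $E$ is of order $P$.

### 4.2 An alternating scheme for convex penalties

Algorithm 1 is an exhaustive search. For the estimators (2), the same accuracy is reached by alternating between fitting and estimating the correlations, as in Cochrane–Orcutt iterations [7].

For $\iota=(j,j',k)$, let $U_\iota$ be the matrix with ones at the entries $((j,n),(j',n'))$ such that $n-n'=k$, and zeros elsewhere. Let $N_k$ be the number of these entries, and set $\Psi_\iota=(U_\iota+U_\iota^*)/2$. Put
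$$m=\lfloor M^{1/\alpha}\rfloor,\qquad p=2-2/\alpha,\qquad t_0=\lceil\log4/\log p\rceil .$$

**Algorithm 2.** Start from $S^{[0]}=\kappa I$. For $t=0,\dots,t_0$:

1. Let $\Lambda_t$ minimize $\widehat R_I(\cdot|S^{[t]})$ over $\mathbb L$.
2. For $|k|\le m$, compute
$$\widetilde\Gamma_{jj'}(k)=\frac1{N_k}\Big[\langle r_{\Lambda_t},\Psi_\iota r_{\Lambda_t}\rangle+2\operatorname{Tr}\big(S^{[t]}\Psi_\iota\,\partial f_{\Lambda_t}\big)\Big].$$
3. Clip these numbers to the envelope (8), and set the other lags to zero. This defines $S^{[t+1]}$.

Output $\widehat S=S^{[t_0+1]}$ and $\widehat\Lambda=\widehat\Lambda(\widehat S)$.

With (4), Step 2 consists of the autocorrelation of the residual and the cross-correlation of the finite difference with $S^{[t]}\varepsilon$. No covariance is inverted.

**Theorem 4.** In the convex case, let $\alpha>2$ and $S\in\mathfrak S_\alpha$, and let Assumption 2 hold with $s\le\sqrt P$. For every $\bar x$, with probability at least $1-e^{-s}$, Algorithm 2 satisfies
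$$\|\widehat S-S\|_F^2\le C\Big[E^*\Big(\frac{E^*}{P}\Big)^{1-2/\alpha}+P^{1/\alpha}s\Big],\qquad\sqrt{\mathcal R(\widehat\Lambda)}\le\sqrt{\mathcal R^*}+C\beta ,$$
with $\beta$ given by (9).

*Proof.* See Appendix E. ∎

### 4.3 Total-Variation based texture segmentation

In [16], the log-leaders at $J\ge2$ fixed octaves are modeled as $\ell_j=j\bar h+\bar v+\zeta_j$. The estimator is
$$(\widehat h,\widehat v)(\Lambda)=\operatorname*{argmin}_{h,v}\ \sum_j\|jh+v-\ell_j\|^2+\lambda_h\mathrm{TV}(h)+\lambda_v\mathrm{TV}(v),$$
and $\Pi$ retains the local regularity $h$. Here TV is the isotropic Total Variation, with no differences across the image border. Take $\mathbb L=(P^{-1}\mathbb Z\cap[0,P])^2$.

**Corollary 2.** Suppose that the noise is Gaussian with unknown covariance $S\in\mathfrak S_\alpha$, where $\alpha>2$. Suppose also that $\mathrm{TV}(\bar h)+\mathrm{TV}(\bar v)\le C_0\sqrt P$ for a fixed $C_0$. With probability at least $1-2P^{-5}$, Algorithm 2 satisfies
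$$\|\widehat h(\widehat\Lambda)-\bar h\|\le\min_{\Lambda\in[0,P]^2}\|\widehat h(\Lambda)-\bar h\|+CP^{\frac1{2\min(\alpha,3)}}\log P .$$

The condition on $(\bar h,\bar v)$ covers piecewise constant maps with bounded jumps along boundaries of length $O(M)$. The remainder is $o(P^{1/4})$. The ratio to the oracle loss thus tends to one whenever that loss is at least of order $\sqrt P$, the number of boundary pixels.

A fixed approximation of the covariance, however good, cannot replace a consistent estimate.

**Proposition 4.** Under Assumption 1, consider single-channel denoising, with $\Phi=\Pi=I$, $\mathcal J_\lambda=\lambda\mathrm{TV}$, $\lambda\in P^{-1}\mathbb Z\cap[0,P]$ and $\bar x=0$. Fix $\epsilon\in(0,1)$, and let $0\preceq S'\preceq(1-\epsilon)S$. There is $c_\epsilon>0$ such that, with probability tending to one, minimizing (3) with exact traces gives
$$\mathcal R(\widehat\Lambda(S'))\ge c_\epsilon P,\qquad\text{whereas}\qquad\mathcal R^*\le C\log P .$$

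*Proof.* Corollary 2 and Proposition 4 are proved in Appendix F. ∎

## 5 Conclusion

For Gaussian noise with a well-conditioned covariance, the cost of not knowing that covariance is described by one geometric quantity, up to the additive terms stated above. For stationary images with a power-law envelope, and oracle errors between those terms and $o(P)$, the cost is negligible exactly when the envelope is summable. A bounded number of SURE minimizations then suffices for convex penalties.

The additive terms $H$ and $\gamma$ are not claimed to be optimal. The lower bounds use linear filters and do not concern Total Variation specifically. Gaussianity and stationarity of the log-leaders are modeling assumptions, as in [16]. The criteria are minimized globally over a finite set, so quasi-Newton descent is not analyzed, and the step $\nu\le1/P$ is smaller than the one used in [16].

## Appendix A. Proof of Propositions 1 and 2

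The following bound is derived from Ramer's Gaussian change of variables [18].

**Lemma 1.** Let $\xi\sim\mathcal N(0,I_P)$, let $g:\mathbb R^P\to\mathbb R^P$ be $b$-Lipschitz with $b>0$, and let $\log P\le H\le P$. Then $H$-surely, with constants independent of $g$ and $b$,
$$|\langle\xi,g(\xi)\rangle-\operatorname{Tr}\partial g(\xi)|\le C\sqrt H\big(\|g(\xi)\|+\|\partial g(\xi)\|_F\big)+CbH .$$

*Proof.* Put $Z=\langle\xi,g\rangle-\operatorname{Tr}\partial g$ and $V=\|g\|^2+\|\partial g\|_F^2$. For $|t|\le1/(2b)$, the map $x\mapsto x+tg(x)$ is a bi-Lipschitz bijection. Changing variables in the Gaussian integral gives
$$\mathbb E\Big[\det(I+t\,\partial g)\,e^{-t\langle\xi,g\rangle-t^2\|g\|^2/2}\Big]=1 .$$
If $\|X\|\le1/2$, then $|\operatorname{Tr}X^k|\le2^{2-k}\|X\|_F^2$ for $k\ge2$. The logarithmic series therefore gives $\log\det(I+X)\ge\operatorname{Tr}X-\|X\|_F^2$. Hence $\mathbb Ee^{-tZ-t^2V}\le1$.

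By Markov's inequality, $H$-surely $|Z|\le tV+CH/t$ for all $t=2^{-i}/b$ with $1\le i\le\lceil\log_2P\rceil$. Also $\|\xi\|^2\le CP$ holds $H$-surely.

If $\|g(0)\|\le bP$, then $V\le Cb^2P^2$. The best of these values of $t$ gives $|Z|\le C\sqrt{HV}+CbH$.

If $\|g(0)\|>bP$, then $H$-surely
$$|Z|\le|\langle\xi,g(0)\rangle|+b\|\xi\|^2+bP\le C\sqrt H\|g(0)\| .$$
Moreover $\|g(0)\|\le\|g(\xi)\|+Cb\sqrt P\le\|g(\xi)\|+\frac12\|g(0)\|+Cb$, which concludes. ∎

Apply the lemma to $g(\xi)=S^{1/2}Gu(\Phi\bar x+S^{1/2}\xi)$, and apply Gaussian concentration to $\|G\zeta\|$. Then $H$-surely
$$|\langle\zeta,Gu\rangle-\operatorname{Tr}(SG\,\partial u)|\le C\sqrt H\big(\|Gu\|+\|G\,\partial u\|_F+\sqrt H\big),\tag{10}$$
$$\|G\zeta\|\le C\big(\|G\|_F+\sqrt H\big).\tag{11}$$

*Proof of (i).* Since $r_\Lambda=\zeta-e_\Lambda$,
$$\widehat R_T(\Lambda|S)-\langle e_\Lambda,Te_\Lambda\rangle=\big[\langle\zeta,T\zeta\rangle-\operatorname{Tr}(ST)\big]-2\big[\langle\zeta,Te_\Lambda\rangle-\operatorname{Tr}(ST\partial f_\Lambda)\big].$$
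Bound both brackets by (10), using (11) and $\|T\partial f_\Lambda\|_F\le L_1\|T\|_F$. By the Cauchy–Schwarz inequality, replacing $S$ by $S'$ changes (3) by at most $(2L_1+1)\sqrt H\|T\|_F$.

*Proof of (ii).* Inequality (10), with $S^{-1}G$ in place of $G$, gives
$$|\operatorname{Tr}(G\,\partial u)|\le\|G^*S^{-1}\zeta\|\,\|u\|+C\sqrt H\big(\|u\|+\|G\|_F+\sqrt H\big).$$
Conclude by (11).

*Proof of (iii).* With $u=A(f_\Lambda-f_{\Lambda'})$, the difference equals $-2[\langle\zeta,A^*u\rangle-\operatorname{Tr}(SA^*\partial u)]$. By (10) at level $s\le\gamma$, it suffices to prove
$$\sqrt s\,\|\partial u\|_F\le C\sqrt\gamma\,(D+\sqrt\gamma).\tag{12}$$

In the general case, $\|\partial u\|_F\le C\sqrt P$.

In the affine case $\partial u$ is deterministic. Item (ii) with $G=(\partial u)^*$ gives $\|\partial u\|_F^2\le C(\|\partial u\|_F+\sqrt s)(\|u\|+\sqrt s)$, so that $\|\partial u\|_F\le C(\|u\|+\sqrt s)$.

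In the convex case, $(\partial f_\Lambda)^2\preceq\partial f_\Lambda$ and (ii) give
$$\|A\,\partial f_\Lambda\|_F^2\le\operatorname{Tr}\big(A^*\partial(Ae_\Lambda)\big)\le C\sqrt P\big(\|Ae_\Lambda\|+\sqrt s\big).$$
Since $s^{1/2}P^{1/4}=\gamma^{3/4}$, it follows that $\sqrt s\|A\,\partial f_\Lambda\|_F\le C\sqrt\gamma(\|Ae_\Lambda\|+\sqrt\gamma)$. The same holds for $\Lambda'$.

*Proof of (iv).* Both factors in the trace are positive semidefinite. ∎

*Proof of Proposition 2.* Each of (i)–(iv) confines a single trace $\operatorname{Tr}(G\,\partial u)$ to an interval determined by $\zeta$ and by the values of the maps at $y$. Let $H$ denote the level at which it is stated.

First replace the trace by $\langle G\,\partial u(y)\varepsilon,\varepsilon\rangle$. Conditionally on $y$, Lemma 1 and Gaussian concentration bound the change by $C\sqrt H(\|G\,\partial u\|_F+\sqrt H)$. Each of the four bounds absorbs this term, through (12) in the case of (iii). The modified inequality thus fails on a set of pairs $(y,\varepsilon)$ of probability $\pi\le e^{-aH}$, where $a$ is arbitrarily large.

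Next let $y_t=y+t\nu\varepsilon$ for $t\in[0,1]$. The density of $(y_t,\varepsilon)$ with respect to the law of $(y,\varepsilon)$ has second moment at most $\mathbb Ee^{\nu^2\|\varepsilon\|^2}\le2$. So the modified inequality fails at $(y_t,\varepsilon)$ with probability at most $\sqrt{2\pi}$. By Markov's inequality and $P\le e^H$, it $H$-surely fails only on a set of $t$ of measure at most $1/P$.

Almost surely, (4) equals $\int_0^1\langle G\,\partial u(y_t)\varepsilon,\varepsilon\rangle\,dt$. We may assume $\|\varepsilon\|+\|\zeta\|\le C\sqrt P$. The integrand is then $O(P)$, so the integral differs by $O(1)$ from its average over the good values of $t$.

Finally $\|y_t-y\|\le C/\sqrt P$. Returning from $y_t$ to $y$ moves the endpoints of the interval by at most a constant multiple of the stated error bound. For instance, $\langle\zeta,Te_\Lambda\rangle$ moves by at most $C(1+\|Te_\Lambda\|)$, and $\langle\zeta,T\zeta\rangle$ by at most $C$. ∎

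## Appendix B. Proof of Theorem 1

Fix $S_\circ\in\mathcal N$ with $\|S_\circ-S\|_F^2\le H$. We use (i) and (ii) at most $Ce^{3H}$ times, so all the following inequalities hold simultaneously $H$-surely.

**Step 1: $S_\circ$ is plausible.** If $0\preceq T\preceq I$, then $\|Te_\Lambda\|^2\le\langle e_\Lambda,Te_\Lambda\rangle$. In (i), we can therefore bound $C\sqrt H\|Te_\Lambda\|$ by $\langle e_\Lambda,Te_\Lambda\rangle+C^2H$. For $K$ large enough, all test matrices $T$ and all $\Lambda$ satisfy
$$-K(\sqrt H\|T\|_F+H)\le\widehat R_T(\Lambda|S_\circ)\le2\|e_\Lambda\|^2+K(\sqrt H\|T\|_F+H).\tag{13}$$

**Step 2: no plausible matrix greatly exceeds $S_\circ$.** Let $S'$ be plausible, and put $B=S'-S_\circ$ and $T=T_B$. Let $\Lambda^\circ$ attain $E^*$. By construction $0\preceq BT\preceq\kappa I$, so that $\|BT\|_F^2\le\kappa\operatorname{Tr}(BT)$. Item (ii) with $u=e_{\Lambda^\circ}$ gives
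$$2|\operatorname{Tr}(BT\,\partial f_{\Lambda^\circ})|\le\tfrac12\operatorname{Tr}(BT)+C(E^*+H).$$
Moreover,
$$\widehat R_T(\Lambda^\circ|S')=\widehat R_T(\Lambda^\circ|S_\circ)-\operatorname{Tr}(BT)+2\operatorname{Tr}(BT\,\partial f_{\Lambda^\circ}).$$
Plausibility of $S'$ and (13) now yield $\frac12\operatorname{Tr}(BT)\le2K\sqrt H\|T\|_F+C(E^*+H)$. In other words,
$$d(S'-S_\circ)\le C(E^*+H)\quad\text{for every plausible }S'.\tag{14}$$

**Step 3: two-sided control.** Let $B=\widehat S-S_\circ$. Inequality (14) bounds $d(B)$. Since $S_\circ$ is plausible, the choice of $\widehat S$ gives
$$d(-B)\le\max_{S'}d(S'-\widehat S)\le\max_{S'}d(S'-S_\circ)\le C(E^*+H),$$
where the maxima run over plausible matrices. Split any symmetric $T$ with $\|T\|\le1$ into its positive and negative parts. Then
$$\operatorname{Tr}(BT)-8K\sqrt H\|T\|_F\le d(B)+d(-B).$$
By the minimax theorem over symmetric matrices,
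$$\min_{\|Z\|_F\le8K\sqrt H}\|B-Z\|_*=\max_{\|T\|\le1}\big\{\operatorname{Tr}(BT)-8K\sqrt H\|T\|_F\big\}\le C(E^*+H).$$
For a minimizer $Z$, take $B_1=B-Z$ and $B_2=Z+S_\circ-S$. Definition 1 bounds $\|\widehat S-S\|_F^2$, and Proposition 3 concludes. ∎

## Appendix C. Proof of Theorem 2

Work in an eigenbasis of $B=S_1-S_0$. Replace $B_1$ by its diagonal, clip each entry to the interval between $0$ and the corresponding eigenvalue of $B$, and reset $B_2=B-B_1$. Neither $\|B_1\|_*$ nor $\|B_2\|_F$ increases, and now $\|B_1\|\le\kappa$.

Let $V_0$ and $V_1$ be the positive and negative parts of $B_1$, so that $B_1=V_0-V_1$. Under $\mathbb P_i$, draw $\bar x\sim\mathcal N(0,V_i)$ and an independent noise of covariance $S_i$. Then $y\sim\mathcal N(0,\Sigma_i)$, where
$$\Sigma_i=S_i+V_i,\qquad I\preceq\Sigma_i\preceq2\kappa I,\qquad\Sigma_1-\Sigma_0=B_2 .$$
The Kullback–Leibler divergence between the two laws of $y$ is thus at most $C\|B_2\|_F^2\le CH$.

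Take as the family the two posterior means $f_i(y)=V_i\Sigma_i^{-1}y$. They are $\kappa$-Lipschitz and have orthogonal ranges. Hence $W=\|f_0-f_1\|^2$ satisfies $\mathbb E_0W\ge\|B_1\|_F^2/(4\kappa^2)$. As $W$ is a nonnegative Gaussian quadratic form, $\mathbb E_0W^2\le3(\mathbb E_0W)^2$. By the Paley–Zygmund inequality, $W\ge\|B_1\|_F^2/(8\kappa^2)$ with $\mathbb P_0$-probability at least $1/12$.

Consequently one of the two events
$$F_i=\Big\{\|\check x-f_i\|^2\ge\|B_1\|_F^2/(32\kappa^2)\Big\}$$
has $\mathbb P_0(F_i)\ge1/24$. If it is $F_1$, the data processing inequality gives $\mathbb P_0(F_1)\log(1/\mathbb P_1(F_1))\le CH+\log2$. In either case, $\mathbb P_i(F_i)\ge ce^{-CH}$ for some $i$.

Under this $\mathbb P_i$, the vector $f_i-\bar x$ is centered Gaussian and independent of $(y,\check x)$. Its mean squared norm is at most $\operatorname{Tr}V_i\le E$. By Markov's inequality and symmetry, with conditional probability at least $3/8$,
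$$\|f_i-\bar x\|^2\le4E\qquad\text{and}\qquad\langle\check x-f_i,f_i-\bar x\rangle\ge0 .$$
In that case $E^*\le4E$ and $\|\check x-\bar x\|^2\ge E^*+\|\check x-f_i\|^2$.

Finally $\|B_1\|_F^2\ge\frac12\|B\|_F^2-H$. Some deterministic $\bar x$ achieves at least the probability averaged over the prior, which completes the proof. ∎

## Appendix D. Proof of Theorem 3

**Entropy.** Let $\mathfrak T$ be the set of symmetric matrices of the form (8) that vanish at lags $|k|>m$, where $m=\lfloor M^{1/\alpha}\rfloor$. Their operator norms are bounded, because $\alpha>2$. Truncating a member of $\mathfrak S_\alpha$ at lag $m$ changes it by at most $CPm^{2-2\alpha}\le CP^{1/\alpha}$ in squared Frobenius norm.

The set $\mathfrak T$ is a bounded box of dimension at most $CP^{1/\alpha}$. It thus has a Frobenius $1/P$-net of log-cardinality at most $CP^{1/\alpha}\log P$. Moving each point of this net to a nearest member of $\mathfrak S_\alpha$ gives Assumption 3.

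**Upper bound on the modulus.** Let $B=B_1+B_2$ be as in Definition 1, with $1\le E\le P$, and let $b_\iota$ be its coefficient at $\iota$. Then
$$N_kb_\iota=\operatorname{Tr}(B_1U_\iota^*)+\operatorname{Tr}(B_2U_\iota^*).$$
The first term is at most $E$ in absolute value, since $\|U_\iota\|\le1$. The matrices $U_\iota/\sqrt{N_k}$ are orthonormal, and $N_k\ge M^2/4$ for $|k|\le M/2$.

Use these facts at lags $|k|\le q$ and the envelope at the other lags. For $1\le q\le M/2$,
$$\|B\|_F^2=\sum_\iota N_kb_\iota^2\le C\big(q^2E^2/P+Pq^{2-2\alpha}\big)+2H .$$
The choice $q=\lceil(P/E)^{1/\alpha}\rceil$ gives $\omega(E,H)\le CP(E/P)^{2-2/\alpha}+2H$. This also holds for $E>P$, because $\omega\le\kappa^2P$. Theorem 1 now yields (a).

**Lower bound.** Let $t=E/P$ and $q=\lfloor t^{-1/\max(\alpha,2)}\rfloor$, so that $1\le q\le M$. Let $B$ act on each channel separately through the Fejér kernel
$$t\,(1-|k_1|/q)_+\,(1-|k_2|/q)_+ .$$
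Then $0\preceq B\preceq tq^2I\preceq I$, and $t\le(1+|k|)^{-\alpha}$ on the support of the kernel. Hence both $I$ and $I+B$ belong to $\mathfrak S_\alpha$. Furthermore,
$$\|B\|_*=\operatorname{Tr}B=E,\qquad\|B\|_F^2\ge cPt^2q^2\ge cE\,t^{(1-2/\alpha)_+}.$$
Apply Theorem 2 with $H=0$. The two estimators built in its proof are $B(I+B)^{-1}y$ and $0$. ∎

## Appendix E. Proof of Theorem 4

Put $H=P^{1/\alpha}s$. All iterates $S^{[t]}$ lie in the set $\mathfrak T$ of Appendix D. Moving $S'$ by $1/P$ in Frobenius norm changes the traces involved by $O(1)$, and the same holds for (4) when $\|\varepsilon\|^2\le CP$.

A union bound over the net of $\mathfrak T$ therefore makes the following true $s$-surely, for all $S'\in\mathfrak T$, all $\Lambda$ and all $\iota$:

- inequalities (7) and (5), both for $A$ and for $I$;
- item (ii) at level $H$, with $G=(S'-S)\Psi_\iota$ and $u=e_\Lambda$;
- item (i) at level $s$, with $T=\Psi_\iota$ and the true covariance;
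- items (iii) and (iv), and item (ii) at level $s$ with $G=\kappa I-S$ and $u=e_\Lambda$.

Write $e_t=e_{\Lambda_t}$ and define
$$b_t^2=\|S^{[t]}-S\|_F^2+H,\qquad x_t=\frac{\|e_t\|^2+b_t(\|e_t\|+\sqrt H)+\sqrt{Ps}}P,\qquad\delta=\frac{E^*+H+\sqrt{Ps}}P .$$
We shall prove that $b_{t_0+1}^2\le C(P\delta^p+H)$. Since $b_t^2\le CP$ always holds, we may assume $\delta\le1$.

**Covariance update.** As $\operatorname{Tr}(S\Psi_\iota)=N_k\Gamma_{jj'}(k)$,
$$N_k\big(\widetilde\Gamma_{jj'}(k)-\Gamma_{jj'}(k)\big)=\widehat R_{\Psi_\iota}(\Lambda_t|S)+2\operatorname{Tr}\big((S^{[t]}-S)\Psi_\iota\,\partial f_{\Lambda_t}\big).$$
By (i) and (ii), the right-hand side is at most $CPx_t$ in absolute value. After clipping, the error at a lag $|k|\le m$ is thus at most $C\min(x_t,(1+|k|)^{-\alpha})$. Summing the squares and adding the truncation error gives
$$b_{t+1}^2\le C(Px_t^p+H).\tag{15}$$

**Hyperparameter update.** Inequality (5) for the prediction error gives $\|e_{t+1}\|^2\le C(E^*+b_{t+1}^2+\gamma)$. Since $\gamma\le\sqrt{Ps}$, it follows from (15) that
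$$x_{t+1}\le C(\delta+x_t^p).\tag{16}$$

**Initialization.** Up to a term independent of $\Lambda$,
$$\widehat R_I(\Lambda|\kappa I)=\widehat R_I(\Lambda|S)+2\operatorname{Tr}((\kappa I-S)\partial f_\Lambda).$$
Compare $\Lambda_0$ with a hyperparameter $\Lambda^\circ$ attaining $E^*$. Use (iii) for the first term, (iv) at $\Lambda_0$ and (ii) at $\Lambda^\circ$. This gives
$$\|e_0\|^2\le E^*+C\sqrt\gamma\,(\|e_0\|+\sqrt\gamma)+C\sqrt P\,(\sqrt{E^*}+\sqrt s).$$
Thus $\|e_0\|^2\le CP\sqrt\delta$, and $x_0\le C\delta^{1/4}$.

**Conclusion.** Since $p>1$, induction on (16) gives $x_t\le C\delta^{\min(1,p^t/4)}$ for $t\le t_0$. Hence $x_{t_0}\le C\delta$, and (15) proves the claim.

Finally $P(H/P)^p\le H$ and $P(s/P)^{p/2}=P^{1/\alpha}s^{1-1/\alpha}\le H$. Therefore $P\delta^p\le C(P(E^*/P)^p+H)$, which is the bound on $\widehat S$. Inequality (5) gives the bound on $\widehat\Lambda$. ∎

## Appendix F. Proofs for Total Variation

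We use [13, Proposition 4]: if $\mathbf D$ is the incidence matrix of the $b\times b$ grid, with $b\ge2$, then every column of its pseudo-inverse $\mathbf D^\dagger$ has norm at most $C\sqrt{\log b}$. A centered Gaussian image $z$ on this grid, with bounded covariance, can therefore be written
$$z=\bar z\mathbf 1+\mathbf D^*q,\qquad q=(\mathbf D^\dagger)^*z,\qquad\operatorname{Var}(b\bar z)\le C,\qquad\operatorname{Var}(q_i)\le C\log b .\tag{17}$$
Note also that $\langle\mathbf D^*q,x\rangle\le\sqrt2\|q\|_\infty\mathrm{TV}(x)$.

*Proof of Corollary 2.* Take $s=5\log P$. Apply (17) with $b=M$ to the two components of $\Phi^*\zeta$. With probability at least $1-P^{-5}$, for all $x=(h,v)$,
$$2\langle\zeta,\Phi x\rangle\le C\sqrt{\log P}\,\|\Phi x\|+C_1\log P\,\big(\mathrm{TV}(h)+\mathrm{TV}(v)\big).$$
Take $\lambda_h=\lambda_v=\lceil C_1\log P\rceil$, and compare the objective at $\widehat x$ and at $\bar x$. The triangle inequality for TV gives
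$$E^*\le C\log P\,\big(1+\mathrm{TV}(\bar h)+\mathrm{TV}(\bar v)\big).\tag{18}$$
So $E^*\le C\sqrt P\log P$, and (9) is at most $CP^{1/\min(\alpha,3)}\log^2P$.

It remains to pass from the grid to the box. Let $\widehat x$ and $\widehat x'$ be the solutions for $\Lambda$ and $\Lambda'$. Add their strong convexity inequalities, and use that TV is $C\sqrt P$-Lipschitz:
$$\|\Phi(\widehat x-\widehat x')\|^2\le C\sqrt P\,\|\Lambda-\Lambda'\|\,\|\widehat x-\widehat x'\| .$$
Thus $\widehat x$ is $C\sqrt P$-Lipschitz in $\Lambda$, uniformly in $y$. The minima of $\|\widehat h-\bar h\|$ over the grid and over the box differ by at most $C/\sqrt P$. Theorem 4 concludes. ∎

*Proof of Proposition 4.* The bound on $\mathcal R^*$ is proved as (18). Let $\psi(\lambda)=\|f_\lambda\|^2/P$. By Moreau's decomposition, $\|f_\lambda\|$ is the distance from $\zeta$ to $\lambda\mathcal K$, where
$$\mathcal K=\{z:\ 2\langle z,x\rangle\le\mathrm{TV}(x)\text{ for all }x\}.$$
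All statements below hold with probability tending to one.

Elements of $\mathcal K$ have entries bounded by $2$, and $\frac34\sqrt P\le\|\zeta\|\le C\sqrt P$. Hence $\psi(1/8)\ge1/4$.

To bound $\psi$ for large $\lambda$, tile the image by $b\times b$ squares, leaving out $O(bM)$ pixels. On each square, keep the vector $q$ of (17) if $\|q\|_\infty\le\lambda/3$, and set it to zero otherwise. The resulting image $\mathbf D^*q$ lies in $\lambda\mathcal K$. By the Cauchy–Schwarz inequality on the discarded squares,
$$\mathbb E\psi(\lambda)\le C\big(b^{-2}+b\,e^{-c\lambda^2/\log b}+b/M\big).$$
Choose $\log b$ to be a small multiple of $\lambda$. Gaussian concentration then gives $\psi(\lambda)\le Ce^{-c\lambda}$ for each fixed large $\lambda$. We can therefore fix $\lambda_1$ and $\eta>0$, independent of $P$, such that
$$(\psi(\lambda_1)+\eta)\,\lambda_1^{1/\epsilon}<\tfrac14\,8^{-1/\epsilon}.\tag{19}$$

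Homogeneity of TV gives $2\langle\zeta-f_\lambda,f_\lambda\rangle=\lambda\mathrm{TV}(f_\lambda)$. The optimal value of (2) is thus $\|\zeta\|^2-P\psi(\lambda)$, and its derivative in $\lambda$ is $\mathrm{TV}(f_\lambda)$. It follows that $\psi$ is continuously differentiable and that $2\langle\zeta,f_\lambda\rangle\ge-P\lambda\psi'(\lambda)$.

By (19), the function $(\psi+\eta)\lambda^{1/\epsilon}$ has a negative derivative at some $\lambda\in[1/8,\lambda_1]$. At this point,
$$\|f_\lambda\|^2-2\epsilon\langle\zeta,f_\lambda\rangle\le P\big(\psi+\epsilon\lambda\psi'\big)\le-\eta P .$$
Since $f_\lambda$ is $C\sqrt P$-Lipschitz in $\lambda$, the same holds up to $O(1)$ at the nearest grid point.

By (10), $\operatorname{Tr}(S\partial f_\lambda)=\langle\zeta,f_\lambda\rangle+o(P)$ uniformly on the grid. Also $0\le\operatorname{Tr}(S'\partial f_\lambda)\le(1-\epsilon)\operatorname{Tr}(S\partial f_\lambda)$. Up to a term independent of $\lambda$, the criterion equals
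$$\|f_\lambda\|^2-2\langle\zeta,f_\lambda\rangle+2\operatorname{Tr}(S'\partial f_\lambda),$$
so its minimum is at most $-\eta P/2$. At the minimizer, this forces $2\|\zeta\|\,\|f_\lambda\|\ge\eta P/2$, that is, $\|f_\lambda\|^2\ge c_\epsilon P$. ∎
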